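\documentclass[10pt]{article}
\usepackage{latexsym}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{theorem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\NN}{\mathcal{N}}

\begin{document}

\title{Chaos of multi-overlaps under finite perturbations\\
in dilute spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adding finitely many bonds or spins to a dilute spin glass does not
change the limiting distribution of the multi-overlaps. We ask what it
does to the states of a given sample. We consider the Viana-Bray model
in zero field, with symmetric couplings of finite variance, at any
connectivity and any positive temperature. We prove that if $t$ bonds
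are added on average, or $t$ spins are added, or a fraction $t/N$ of the
couplings is resampled, then every multi-overlap containing an odd
number of perturbed replicas has second moment at most $C(\ln t)^{-c}$
in the thermodynamic limit. Chaos was known for perturbations of many
more than $N/\ln N$ bonds; the scale found here is optimal whenever the
unperturbed overlap does not vanish. We prove the same decay, without a
rate, for ground states, if the couplings also have a bounded density
which is positive near the origin. It follows that, with probability
close to one, nearly orthogonal configurations have Gibbs weight bounded
away from zero. At zero temperature, for the latter couplings and above
the percolation threshold, it follows that there are system-size
excitations of bounded energy.
\end{abstract}


\section{Introduction}

The order parameter of a dilute spin glass such as the Viana-Bray model
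\cite{vb} is the family of all multi-overlaps \cite{lds}, and much of
what is known about it comes from very small perturbations. One adds a
few bonds, or a few spins as in the cavity method \cite{ass}, and uses
the fact that the distribution of the multi-overlaps does not move.
Barra and De Sanctis \cite{bds} derived in this way the
Aizenman-Contucci relations \cite{ac} and their analogues for
multi-overlaps, from a perturbation made of a Poisson number of bonds
whose mean does not grow with the size $N$ of the system. These
relations compare two probability distributions. They leave open how the
two Gibbs measures of one sample, before and after the perturbation, are
related to each other. To see this, one has to look at multi-overlaps in
which some replicas are perturbed and some are not. Does the
perturbation behind stochastic stability keep any memory of the original
states?

We show that in zero field, for symmetric couplings of finite variance
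and at positive temperature, it keeps none in the following sense. Every
mixed multi-overlap with an odd number of perturbed replicas tends to
zero, if first $N$ and then the number of added bonds or spins tend to
infinity. The same is true of ground states, for couplings which also
have a bounded density positive near the origin, such as Gaussian ones.

This is a form of disorder chaos \cite{bm}, and for added spins it is
related to chaotic size dependence \cite{ns}. Rigorous results on chaos
in dilute models concern much larger perturbations. Chen and Panchenko
\cite{cp} treated the resampling of a positive fraction of the
interactions, at large connectivity. The closest work is that of Chen,
Kim and Sen \cite{cks}, who extended a spectral argument of Chatterjee
\cite{c23}. For symmetric couplings and all temperatures, zero included,
they proved that resampling each coupling with probability $1-e^{-u}$
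leaves an overlap of second moment at most $CN^{-u/(u+2\ln d)}$, where
$d>1$ is the mean degree. This tends to zero when many more than
$N/\ln N$ bonds are resampled, and to our knowledge no smaller
perturbation was known to suffice. We reduce this number to a large
constant. A single added clause also appears in \cite{zssj}, where
disorder chaos for another dilute ensemble is deduced from shattering.

The size of the perturbation matters for the consequences. Chatterjee
\cite{c09} showed how chaos produces nearly orthogonal valleys, whose
energy is controlled by the size of the perturbation. In our case this
size is bounded, so we obtain orthogonal states of Gibbs weight of order
one, and system-size excitations of energy of order one. Such
excitations are assumed in the cavity method at zero temperature
\cite{mp}, and they are the standard test of the mean field picture
against the droplet picture \cite{km,py}. We make no use of the recent
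proofs of the M\'ezard-Parisi formula \cite{oai,p1}, of ultrametricity,
or of any regularizing term in the Hamiltonian.

The argument starts, as in \cite{c23,cks}, from the Fourier expansion in
the couplings and from the gauge symmetry. Those papers use that a
subgraph contributing to the correlation of two spins must connect them,
which gives $\ln N$ bonds. We expand the free energy instead, and use
that a subgraph of $o(N)$ bonds has almost no more bonds than sites.
Two of its strands are therefore rarely neighbors. On the other hand,
any overlap surviving the perturbation forces a positive interaction
between neighboring strands.

The next two sections describe the model, the perturbations and the
Fourier expansion. The decay at positive temperature is proved in
section \ref{decay}, and the one at zero temperature in section
\ref{ground}. Section \ref{states} derives the existence of orthogonal
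states. After the conclusions, two appendices contain a standard
counting estimate and the explicit expansions.


\section{Model and notation}

Let $\sigma\in\{-1,+1\}^N$ and $\alpha>0$, and let $P_\zeta$ denote a
Poisson variable of mean $\zeta$. The Viana-Bray Hamiltonian is
$$
H_N(\sigma)=-\sum_{\nu=1}^{P_{\alpha N}}J_\nu\sigma_{i_\nu}\sigma_{j_\nu}\ ,
$$
where the sites $i_\nu,j_\nu$ are uniform in $\{1,\ldots,N\}$, the
$J_\nu$ are copies of a variable $J$, and all these are independent.
Throughout the paper
\begin{equation}\label{hyp}
J \mbox{ is symmetric}\ ,\qquad \Prob(J=0)=0\ ,\qquad \E J^2<\infty\ .
\end{equation}
The choice $J=\pm1$ of \cite{bds} is included. Terms with $i_\nu=j_\nu$
are constant and we discard them. Each pair of distinct sites then
carries an independent Poisson number of bonds, of mean $2\alpha/N$. For
a bond $e$ we write $J_e=s_ew_e$, with \emph{weight} $w_e=|J_e|$. Given
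the graph and the weights, the \emph{signs} $s_e$ are independent and
uniform.

For $0<\beta<\infty$ we put
$$
Z=\sum_\sigma e^{-\beta H_N(\sigma)}\ ,\qquad F=\frac1\beta\ln Z\ ,
$$
and $\omega$ is the Gibbs measure. For $\beta=\infty$ we put
$F=-\min H_N$, and $\omega$ is the uniform measure on the ground states.
The product measure of several replicas is $\Omega$, the quenched
expectation is $\E$, and $\langle\cdot\rangle=\E\Omega(\cdot)$. We
abbreviate $\omega_{ij}=\omega(\sigma_i\sigma_j)$. The multi-overlap of a
set $A$ of replicas is
$$
q_A=\frac1N\sum_{i=1}^N\prod_{l\in A}\sigma_i^{(l)}\ .
$$
The constants $C,c>0$ may change from line to line. They may depend on
$\alpha$, $\beta$, the law of $J$ and the number of replicas, but not on
$N$ or on the size $t$ of the perturbation.


\section{Cavity perturbations and Fourier expansion}\label{fourier}

We consider three perturbations of size $t$. Each of them singles out a
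set of \emph{new} bonds.
\begin{itemize}
\item {\bf Connectivity shift.} We add $P_t$ new bonds, with uniform
ends and independent copies of $J$ as couplings. This is the
perturbation $\hat H$ of \cite{bds}, at the temperature of the system.
\item {\bf Cavity dynamics.} Here $t$ is an integer and we add $t$
sites. Every pair containing an added site receives an independent
Poisson number of new bonds, of mean $2\alpha/N$, with independent
copies of $J$ as couplings.
\item {\bf Resampling.} Each bond is declared new with probability
$t/N$, independently, and its coupling is then replaced by an
independent copy of $J$.
\end{itemize}
Let $\tilde\omega$ be the Gibbs measure of the perturbed system. This is
again a Viana-Bray system, on $M=N$ or $M=N+t$ sites, in which the
Poisson parameter is $\alpha M+O(1)$ instead of $\alpha M$. Two such
Poisson laws are at total variation distance $O(M^{-1/2})$. Hence, at
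fixed $t$,
\begin{equation}\label{stab}
\begin{array}{c}
\mbox{the law of the perturbed system is within $o(1)$, in total variation,}\\
\mbox{of the law of the system on $M$ sites at connectivity $\alpha$.}
\end{array}
\end{equation}
This is a well known form of stochastic stability, see for instance
\cite[Lemma 4.1]{p2}.

\begin{definition}
A random vector $y\in[-1,1]^N$ is {\bf admissible} if the signs of the
new bonds remain independent and uniform given $y$ and all the other
quenched variables. The corresponding {\bf mixed multi-overlap} is
$$
q_{y,a}=\frac1N\sum_{i=1}^N y_i\,
\tilde\sigma_i^{(1)}\cdots\tilde\sigma_i^{(a)}\ ,
$$
where, given $y$ and the disorder, the $\tilde\sigma^{(l)}$ are
independent samples from $\tilde\omega$. We denote the total average by
$\langle\cdot\rangle_t$.
\end{definition}
For example, $y$ may be a product of replicas of the unperturbed system,
or of independent perturbations of it. If $y$ is one sample from
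$\omega$, then $q_{y,1}$ is the usual overlap between the two systems.

Let us fix the graph and the weights. A function $f$ of the signs has
the expansion $f=\sum_S\hat f(S)s_S$, where $S$ runs over the sets of
bonds and $s_S=\prod_{e\in S}s_e$. We write $V(S)$ for the set of ends
of the bonds in $S$. For $0\le p\le1$ we define
$$
\|f\|_p^2=\sum_S(1-p)^{|S|}\hat f(S)^2\ .
$$
This seminorm decreases with $p$ and is at most the $L^2$ norm. It
equals the $L^2$ norm of $Tf=\sum_S(1-p)^{|S|/2}\hat f(S)s_S$, and $T$ is
a Markov operator: it resamples each sign with probability
$1-\sqrt{1-p}$.

\begin{lemma}\label{gauge}
Let $0<\beta\le\infty$. If $\hat F(S)\neq0$, then every site has even
degree in $S$, and in particular $|V(S)|\le|S|$. Moreover
$$
\sum_S|S|\hat F(S)^2\le\sum_e w_e^2\ .
$$
\end{lemma}
\textbf{Proof}. Reversing the signs of all bonds at a site $i$ leaves
$F$ unchanged, as the substitution $\sigma_i\to-\sigma_i$ shows. It
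multiplies $s_S$ by $-1$ when $i$ has odd degree in $S$, and this gives
the first claim. Reversing one sign $s_e$ changes $F$ by at most $2w_e$,
so $\sum_{S\ni e}\hat F(S)^2\le w_e^2$. We sum over $e$. $\Box$

The following standard estimate is proved in Appendix \ref{counting}.
\begin{lemma}\label{sparse}
There is $\kappa=\kappa(\alpha)>0$ with the following property. Let each
pair among $M$ sites carry an independent Poisson number of bonds, of
mean at most $4\alpha/M$, and let $0<\delta\le1$. With probability
tending to one as $M\to\infty$, every set of $v\le e^{-\kappa/\delta}M$
sites contains at most $(1+\delta)v$ bonds.
\end{lemma}

All three perturbations are controlled by one non-increasing function of
$t$, defined in the unperturbed model:
$$
D_a(t)=\limsup_{N\to\infty}\frac1{N^2}\sum_{i,j}\E\|\omega_{ij}^a\|_{t/N}^2\ .
$$
Here $a$ is an exponent.
\begin{proposition}\label{reduction}
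Let $0<\beta\le\infty$. There is $c_0=c_0(\alpha)>0$ such that, for each
of the three perturbations and all admissible $y$,
$$
\limsup_{N\to\infty}\langle q_{y,a}^2\rangle_t
\le\big(D_a(c_0t)+e^{-c_0t}\big)^{1/2}\ .
$$
\end{proposition}
\textbf{Proof}. Let $f_{ij}=\tilde\omega(\sigma_i\sigma_j)^a$, and let
$\E'$ average the signs of the new bonds only. By admissibility and the
Cauchy-Schwarz inequality,
$$
\langle q_{y,a}^2\rangle_t=\frac1{N^2}\sum_{i,j\le N}\E[y_iy_j\E'f_{ij}]
\le\bigg(\frac1{N^2}\sum_{i,j\le M}\E\sum_{S\ {\rm old}}
\hat f_{ij}(S)^2\bigg)^{1/2}\ ,
$$
where ``old'' means that $S$ contains no new bond. Let us condition on
the perturbed system. For the resampling, the bonds are new
independently with probability $p=t/N$. For the connectivity shift the
same holds with $p=t/(\alpha N+t)$, which exceeds $t/(2\alpha N)$ for
large $N$. In both cases the inner sum has mean $\|f_{ij}\|_p^2$.

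For the cavity dynamics the sum over $i,j\le M$ is symmetric in the
sites, so we may replace the added sites by a uniform random set of $t$
sites. Then $S$ is old with probability at most $e^{-t|V(S)|/M}$. On the
event of Lemma \ref{sparse} with $\delta=1$, either
$|V(S)|>e^{-\kappa}M$ or $|S|\le2|V(S)|$. For large $M$ that probability
is therefore at most
$$
\exp(-te^{-\kappa})+\Big(1-\frac t{4M}\Big)^{|S|}\ .
$$
Since $\sum_S\hat f_{ij}(S)^2\le1$, the claim follows from (\ref{stab}),
with $c_0$ the least of $1/4$, $1/(2\alpha)$ and $e^{-\kappa}$. $\Box$


\section{Decay of the mixed multi-overlaps}\label{decay}

Our main result is the following
\begin{theorem}\label{main}
Assume (\ref{hyp}). Let $\alpha>0$, $0<\beta<\infty$, and let $a$ be
odd. There are $C,c>0$ such that for all $t\ge2$
$$
D_a(t)\le\frac C{(\ln t)^c}\ .
$$
Consequently, for each of the three perturbations and all admissible
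$y$, with other constants,
$$
\limsup_{N\to\infty}\langle q_{y,a}^2\rangle_t\le\frac C{(\ln t)^c}\ .
$$
\end{theorem}
The first bound says that the correlations carry little Fourier weight
on sets of fewer than $N/t$ bonds. The proof rests on a proposition and
two lemmas, which concern the response of the free energy to a small
tree attached to the system.

\begin{definition}
A {\bf probe} of type $(\ell_0,\ldots,\ell_4)$, with all $\ell_i\ge1$,
is the following tree with $k=\ell_0+\cdots+\ell_4$ bonds. Two centers
are joined by a path of $\ell_0$ bonds, the {\bf bar}. Two paths of
$\ell_1$ and $\ell_2$ bonds leave the first center, and two paths of
$\ell_3$ and $\ell_4$ bonds leave the second. These four paths are the
{\bf legs}, their far ends are the {\bf feet}, and the other $k-3$ sites
are {\bf inner}.
\end{definition}
We attach a probe to the system of $N$ spins by identifying its feet
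with four independent uniform sites $x=(x_1,\ldots,x_4)$. The inner
sites carry additional spins, and the couplings of the probe are
independent copies of $J$. Let $F^+$ be the function $F$ of the enlarged
system, and put
\begin{equation}\label{lambda}
\Lambda=\E_{\rm probe}\Big[F^+\prod_{e\in{\rm legs}}s_e\Big]\ ,
\end{equation}
where only the signs of the probe are averaged. We regard $\Lambda$ as a
function of the signs of the original system.

\begin{proposition}\label{probe}
Let $0<\beta\le\infty$. There is $C$, depending only on $\alpha$ and
$\E J^2$, such that for every probe with $k$ bonds and every
$t\ge e^{2\kappa}$
$$
\limsup_{N\to\infty}\E\|\Lambda\|_{t/N}^2\le\frac{C^k}{\ln t}\ .
$$
\end{proposition}
\textbf{Proof}. The point is that a random graph already contains a
positive density of probes. Let $p=t/N$. Consider the model on
$M=N+k-3$ sites in which each pair carries a Poisson number of bonds of
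mean $2\alpha/N$; in this proof $F$ refers to this model. A \emph{copy}
$g$ is an injective map from the sites of the probe to these $M$ sites,
such that the bonds touching the images of the inner sites are exactly
one bond for each edge of the probe. We say that a set $S$ of bonds
\emph{uses} $g$ if it contains the legs of $g$ and no bond of its bar.
The quantity (\ref{lambda}) for the copy $g$ is
$$
\Lambda_g=\sum_{S\ {\rm uses}\ g}\hat F(S)\,s_{S\setminus{\rm legs}}\ .
$$
Let $B(S)$ be the number of distinct bars among the copies used by $S$.
A bar belongs to at most eight copies, since a copy is determined by an
orientation of its bar and an order of the two legs at each end. Hence
\begin{equation}\label{sumcopies}
\sum_g\|\Lambda_g\|_p^2\le8(1-p)^{-k}\sum_SB(S)(1-p)^{|S|}\hat F(S)^2\ .
\end{equation}

Take $S$ with $\hat F(S)\ne0$ and consider these $B(S)$ bars. Each end
of a bar has degree three in the graph, and its other two bonds are in
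$S$. The interior sites of a bar have degree two in the graph and lie
outside $V(S)$. So the bars have no site in common, and Lemma
\ref{gauge} gives $B(S)\le|V(S)|\le|S|$. If we add all these bars to
$S$, we obtain a subgraph with
$$
v=|V(S)|+(\ell_0-1)B(S)\le k|S|
$$
sites and with $|S|+\ell_0B(S)\ge v+B(S)$ bonds.

We apply Lemma \ref{sparse} with $\delta=2\kappa/\ln t$, so that
$e^{-\kappa/\delta}=t^{-1/2}$, and call $\mathcal B$ the exceptional
event. Outside $\mathcal B$, if $k|S|\le t^{-1/2}M$ then
$B(S)\le\delta v\le\delta k|S|$. If instead $k|S|>t^{-1/2}M$, then
$(1-p)^{|S|}\le e^{-\sqrt t/k}\le k/\sqrt t$. By (\ref{sumcopies}) and
Lemma \ref{gauge}, for large $N$,
\begin{equation}\label{upper}
\sum_g\|\Lambda_g\|_p^2\le
16\Big(\delta k+\frac k{\sqrt t}+\mathbf 1_{\mathcal B}\Big)\sum_ew_e^2\ .
\end{equation}
We have $\E\sum_ew_e^2=(1+o(1))\alpha N\E J^2$. The weights are
independent of the graph, so
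$\E\mathbf 1_{\mathcal B}\sum_ew_e^2=o(N)$ by the Cauchy-Schwarz
inequality for the number of bonds.

It remains to average the left hand side. There are $(1+o(1))N^{k+1}$
injective maps, and each is a copy with probability
$(1+o(1))(2\alpha/N)^ke^{-2\alpha(k-3)}$. Given this event, the $N$
sites which are not inner carry the Viana-Bray model at connectivity
$\alpha$, independent of the couplings of the probe. Thus
$$
\E\sum_g\|\Lambda_g\|_p^2=(1+o(1))\,N(2\alpha)^ke^{-2\alpha(k-3)}\,
\E\big[\|\Lambda\|_p^2\,\big|\,x_1,\ldots,x_4\mbox{ distinct}\big]\ .
$$
Coinciding feet contribute $O(1/N)$ to $\E\|\Lambda\|_p^2$, because
$|\Lambda|\le w_e$ for any bond $e$ of a leg. Comparison with
(\ref{upper}) concludes the proof. $\Box$

For four sites $x$, write $c_{mn}=\omega(\sigma_{x_m}\sigma_{x_n})$ and
\begin{equation}\label{kernel}
K_a(x)=\sum_{r=0}^a\binom ar^2(c_{13}c_{24})^r(c_{14}c_{23})^{a-r}\ .
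\end{equation}
We will find this polynomial among the Taylor coefficients of $\Lambda$.
The next lemma shows that no cancellation can take place in it.

\begin{lemma}\label{positive}
Let $0<\beta\le\infty$, and let $U$ be a set of sites which does not
depend on the signs. Then, for a given graph and given weights,
$$
\frac1{N^2}\sum_{i,j\in U}\|\omega_{ij}^a\|_p^2\le
\bigg(\frac1{N^4}\sum_{x\in U^4}\|K_a(x)\|_p^2\bigg)^{1/4}\ .
$$
\end{lemma}
\textbf{Proof}. Fix $y\in[-1,1]^N$ vanishing outside $U$, and
$0\le r\le a$. Let $\pi,\pi'$ be sitewise products of $r$ replicas each,
and $\tau,\tau'$ of $a-r$ replicas each, all replicas being distinct.
With $Q(\pi,\tau)=N^{-1}\sum_iy_i\pi_i\tau_i$ we have
\begin{multline*}
\frac1{N^4}\sum_xy_{x_1}y_{x_2}y_{x_3}y_{x_4}
(c_{13}c_{24})^r(c_{14}c_{23})^{a-r}\\
=\Omega\big[Q(\pi,\tau)Q(\pi',\tau')Q(\pi,\tau')Q(\pi',\tau)\big]
=\Omega_{\pi,\pi'}\Big[\big(\Omega_\tau\,Q(\pi,\tau)Q(\pi',\tau)\big)^2\Big]\ge0\ .
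\end{multline*}
For $r=a$ this equals $\Gamma^2$, where
$\Gamma=N^{-2}\sum_{i,j}y_iy_j\omega_{ij}^a$. Therefore
$$
\Gamma^2\le\frac1{N^4}\sum_xy_{x_1}y_{x_2}y_{x_3}y_{x_4}K_a(x)\ .
$$
We apply $T$ and put $m_{ij}=T\omega_{ij}^a$. Since
$(T\Gamma)^2\le T(\Gamma^2)$, for every value of the signs and every
such $y$ we get
$$
\frac1{N^2}\sum_{i,j\in U}y_iy_jm_{ij}\le
\bigg(\frac1{N^4}\sum_{x\in U^4}|TK_a(x)|\bigg)^{1/2}
\le\bigg(\frac1{N^4}\sum_{x\in U^4}(TK_a(x))^2\bigg)^{1/4}\ .
$$
Now $(m_{ij})_{i,j\in U}$ is itself an average of matrices $(y_iy_j)$:
resample the signs according to $T$, and let $y$ be the restriction to
$U$ of a product of $a$ replicas. So we may replace $y_iy_j$ by $m_{ij}$
on the left. We finally average the signs and use Jensen's inequality.
$\Box$

\begin{lemma}\label{coefficient}
Let $0<\beta<\infty$, let $a$ be odd and let $x$ be uniform. For all
$t\ge2$,
$$
\limsup_{N\to\infty}\E\|K_a(x)\|_{t/N}^2\le\frac C{(\ln t)^c}\ .
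$$
\end{lemma}
\textbf{Proof}. A path of bonds acts as a single bond, and a long path
as a weak one. We vary the lengths and interpolate, a device known from
the study of the Tutte polynomial \cite{jvw}.

Let $\eta_i$ be the product of $\tanh(\beta w_e)$ along the $i$-th path
of the probe. In Appendix \ref{formulas} we check that
$\beta\Lambda=G(\eta_0,\ldots,\eta_4)$, where $G$ depends on the
original system and on $x$, but not on the type of the probe. Moreover
$G$ is analytic with $|G|\le1$ on the complex polydisc
$\max_i|\eta_i|\le1/4$, and
\begin{equation}\label{taylor}
\mbox{the coefficient of }\eta_0^{2a}(\eta_1\eta_2\eta_3\eta_4)^a
\mbox{ in $G$ is }-\frac1{2a}\binom{2a}aK_a(x)\ .
\end{equation}

Choose a compact interval $I\subset(0,\infty)$ with $\Prob(|J|\in I)>0$,
and let $[\theta_-,\theta_+]\subset(0,1)$ be its image under
$w\mapsto\tanh(\beta w)$. Choose an integer $\mu\ge2$ with
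$\theta_+^\mu\le\theta_-/2$, and let $L$ be any integer with
$\theta_+^L\le1/8$. Put $n_0=2a$ and $n_1=\cdots=n_4=a$. For
$0\le i\le4$ and $0\le j\le n_i$, let $\eta_{ij}$ be a product of
$\mu^jL$ copies of $\tanh(\beta|J|)$, conditioned on $|J|\in I$. All
these copies are independent of each other and of the system. Then
$$
\theta_-^{\mu^{2a}L}\le\eta_{ij}\le\theta_+^L\ ,\qquad
\eta_{i,j+1}\le\eta_{ij}/2\ .
$$
Consider the divided difference
$$
\Delta=\sum_{j_0,\ldots,j_4}G(\eta_{0j_0},\ldots,\eta_{4j_4})
\prod_{i=0}^4\prod_{j\ne j_i}\frac1{\eta_{ij_i}-\eta_{ij}}\ .
$$
By the Hermite-Genocchi formula in each variable, $\Delta$ is an average
of
$$
\frac{\partial_0^{n_0}\cdots\partial_4^{n_4}G}{n_0!\cdots n_4!}
$$
over points of $[0,\theta_+^L]^5$. By Cauchy's estimates it differs from
the coefficient (\ref{taylor}) by at most $C\theta_+^L$, whatever the
system.

Write $\NN(f)=(\E\|f\|_{t/N}^2)^{1/2}$, which is a seminorm. The number
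of terms in $\Delta$ depends only on $a$. The products multiplying $G$
are bounded by $C^L$ and do not depend on the signs. Each value of $G$
is distributed, jointly with the system, as $\beta\Lambda$ for a probe
with $k\le5\mu^{2a}L$ bonds whose weights are conditioned to lie in $I$.
This conditioning multiplies the bound of Proposition \ref{probe} by at
most $\Prob(|J|\in I)^{-k}$. So there is $C_1>1$, independent of $L$,
such that for $t\ge e^{2\kappa}$
$$
\limsup_{N\to\infty}\NN(K_a(x))\le C\theta_+^L+\frac{C_1^L}{\sqrt{\ln t}}\ .
$$
For large $t$ we take $L=\lfloor\ln\ln t/(4\ln C_1)\rfloor$. For bounded
$t$ the claim holds because $K_a$ is bounded. $\Box$

\textbf{Proof of Theorem \ref{main}}. We use Lemma \ref{positive} with
$U=\{1,\ldots,N\}$ and take the expectation. By Jensen's inequality and
Lemma \ref{coefficient} we get the bound on $D_a$. Proposition
\ref{reduction} gives the second bound. $\Box$

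\begin{remark}\label{sharp}
The theorem is optimal in two respects, whenever $\langle
q_{12}^2\rangle$ does not tend to zero. First, $t$ must diverge. In the
connectivity shift nothing is added with probability $e^{-t}$, so
$\langle q_{y,1}^2\rangle_t\ge e^{-t}\langle q_{12}^2\rangle$ if $y$ is a
sample from $\omega$. Second, $a$ must be odd. For even $a$, Jensen's
inequality gives
$N^{-2}\sum_{i,j}\E\|\omega_{ij}^a\|_p^2\ge\langle q_{12}^2\rangle^a$ for
all $p$.
\end{remark}

\begin{remark}
For the transition at $2\alpha\E\tanh^2(\beta J)=1$ we refer to
\cite{gt,bds}. Here is a direct check that the theorem is not empty. Let
$J=\pm1$ and $\theta=\tanh\beta$. Removing one bond gives
$$
-\frac1N\langle H_N\rangle
=\alpha\,\E\frac{\theta+J\omega_{ij}}{1+\theta J\omega_{ij}}+O(1/N)\ ,
$$
with $i,j$ uniform and $J$ independent. If $\langle q_{12}^2\rangle\to0$
along a subsequence, this tends to $\alpha\theta$. But
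$\E\max(-H_N)\le N\sqrt{2\alpha\ln2}$, by the usual bound on a maximum
of subgaussian variables. So $\liminf_N\langle q_{12}^2\rangle>0$ as
soon as $\alpha\theta^2>2\ln2$.
\end{remark}


\section{Chaos of the ground state}\label{ground}

In this section $\beta=\infty$, and in addition to (\ref{hyp}) we assume
\begin{equation}\label{density}
J\mbox{ has a bounded density, positive in a neighborhood of the origin.}
\end{equation}
Almost surely the ground state is then unique up to reversing connected
components of the graph. So $\omega_{ij}=\pm1$ if $i,j$ are connected,
and $\omega_{ij}=0$ otherwise. Let $\CC$ be the largest component. We
recall that, in probability, $|\CC|/N$ tends to a constant $\rho$, which
is positive exactly when $2\alpha>1$, and that the second largest
component has $o(N)$ sites. In particular
$\langle q_{12}^2\rangle\to\rho^2$.

\begin{theorem}\label{zero}
Assume (\ref{hyp}) and (\ref{density}), and let $\beta=\infty$.
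\begin{enumerate}
\item For each of the three perturbations and every odd $a$, uniformly
over admissible $y$,
$$
\lim_{t\to\infty}\limsup_{N\to\infty}\langle q_{y,a}^2\rangle_t=0\ .
$$
\item Let $2\alpha>1$. There is $c>0$ such that, for large $N$, the
expected number of bonds whose reversal alone changes $\omega_{ij}$ for
at least $cN^2$ pairs $(i,j)$ is at least $cN$.
\end{enumerate}
\end{theorem}

Long paths are no longer weak, and we use small couplings instead. We
need to know that they rarely move the ground state. For $h>0$, call two
sites \emph{locked} if $\sigma_i\sigma_j$ has the same value in all
configurations with $H_N(\sigma)\le\min H_N+5h$. This is an equivalence
relation.

\begin{lemma}\label{locked}
Let $2\alpha>1$ and let $x$ be uniform. Then
$$
\psi(h)=\limsup_{N\to\infty}\Prob\big(x\in\CC^4,\
x_1,\ldots,x_4\mbox{ are not all locked together}\big)
$$
tends to zero as $h\to0$.
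\end{lemma}
\textbf{Proof}. For a bond $e$ with ends $i,j$, the difference
$$
\min_{\sigma_i\sigma_j=-1}H_N-\min_{\sigma_i\sigma_j=1}H_N
$$
is the sum of $2J_e$ and a function of the other couplings. If $i,j$ are
not locked, its absolute value is at most $5h$. As the density is
bounded, this has probability at most $Ch$. So the expected number of
bonds with unlocked ends is at most $ChN$.

We now use the stability of the giant component, see \cite{lm} and
\cite[Theorem 3.9]{bjr}. For an Erd\H os-R\'enyi graph with limiting mean
degree $2\alpha>1$ and every $\varepsilon>0$, there is $\delta>0$ such
that, with probability tending to one, every graph obtained by deleting
at most $\delta N$ edges has a component of at least
$(\rho-\varepsilon)N$ sites. Our graph is of this kind once parallel
bonds are merged. Take $\varepsilon<\rho$ and delete the bonds with
unlocked ends. With probability at least $1-Ch/\delta-o(1)$ there
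remains a component of at least $(\rho-\varepsilon)N$ sites. It lies in
$\CC$, and all its sites are locked together. Hence
$\psi(h)\le4\varepsilon+Ch/\delta$. $\Box$

\textbf{Proof of Theorem \ref{zero}}. For odd $a$ we have
$\omega_{ij}^a=\omega_{ij}$. By Proposition \ref{reduction}, the first
part follows once $D_1(t)\to0$. This is trivial if $\rho=0$, so let
$2\alpha>1$.

Take the probe of type $(1,1,1,1,1)$. Condition the weights
$w_1,\ldots,w_4$ of the legs to lie in $[h,17h/16]$, and the weight
$w_0$ of the bar to lie in $[3h,4h]$. For small $h$ this event has
probability $\pi_h>0$. After optimizing the two inner spins, the probe
adds $w_0+\phi(\sigma)$ to $-H_N(\sigma)$, where (see Appendix
\ref{formulas})
\begin{equation}\label{phi}
\phi(\sigma)=\big|s_1w_1\sigma_{x_1}+s_2w_2\sigma_{x_2}
+s_0(s_3w_3\sigma_{x_3}+s_4w_4\sigma_{x_4})\big|\in[0,5h)\ .
\end{equation}
In particular $0\le F^+-F-w_0<5h$, and so $|\Lambda|\le5h$. A maximizer
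of $-H_N+\phi$ has energy within $5h$ of $\min H_N$. If the four feet
are locked together, it therefore agrees on them with a ground state
$\sigma^*$, up to a common sign. In this case
$F^+=F+w_0+\phi(\sigma^*)$ for all the signs of the probe, and
\begin{equation}\label{gamma}
\Lambda=\gamma\,\sigma^*_{x_1}\sigma^*_{x_2}\sigma^*_{x_3}\sigma^*_{x_4}\ ,
\qquad \gamma=\gamma(w_1,\ldots,w_4)\le-\frac h4\ ,
\end{equation}
again by Appendix \ref{formulas}.

For $x\in\CC^4$ we have
$K_1(x)=2\sigma^*_{x_1}\sigma^*_{x_2}\sigma^*_{x_3}\sigma^*_{x_4}$. So
$K_1(x)-2\Lambda/\gamma$ vanishes when the feet are locked together, and
is bounded by $42$ otherwise. Neither $\CC$ nor $\gamma$ depends on the
signs. With the seminorm $\NN$ of the previous section, Proposition
\ref{probe} gives
$$
\limsup_{N\to\infty}\NN\big(\mathbf 1_{\{x\in\CC^4\}}K_1(x)\big)\le
\frac8h\Big(\frac C{\pi_h\ln t}\Big)^{1/2}+42\,\psi(h)^{1/2}\ .
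$$
We let $t\to\infty$ and then $h\to0$, and apply Lemma \ref{positive}
with $U=\CC$. The pairs in the same component other than $\CC$ are a
vanishing fraction, and $\omega_{ij}=0$ for pairs in different
components. Hence $D_1(t)\to0$.

For the second part, fix $t$ with $D_1(t)\le\rho^2/2$ and let $p=t/N$.
Let $\Delta_e$ be the fraction of pairs $(i,j)$ for which reversing
$s_e$ changes $\omega_{ij}$. Such a change is from $\pm1$ to $\mp1$.
Using $p|S|\ge1-(1-p)^{|S|}$, we obtain
$$
\E\sum_e\Delta_e=\frac1{N^2}\sum_{i,j}\E\sum_S|S|\,\hat\omega_{ij}(S)^2
\ge\frac Nt\big(\langle q_{12}^2\rangle-D_1(t)-o(1)\big)
\ge\Big(\frac{\rho^2}{2t}-o(1)\Big)N\ .
$$
The bonds with $\Delta_e<c$ contribute at most $c\alpha N$, and
$\Delta_e\le1$. Any $c$ with $c(1+\alpha)<\rho^2/(2t)$ will do. $\Box$


\section{Orthogonal states from chaos}\label{states}

A perturbation by finitely many bonds changes all energies by a bounded
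amount. The states which it selects must therefore be present already in
the unperturbed system. The argument is the one of \cite{c09}, now with
constants that do not depend on $N$.

\begin{theorem}\label{valleys}
Assume (\ref{hyp}), and fix $n\ge2$ and $\varepsilon>0$.
\begin{enumerate}
\item Let $\alpha>0$ and $0<\beta<\infty$. There is $c>0$ such that, for
large $N$, with probability at least $1-\varepsilon$,
$$
\Omega\big(|q_A|\le\varepsilon\mbox{ for all }
A\subset\{1,\ldots,n\}\mbox{ with }|A|\ge2\big)\ge c\ .
$$
\item Assume also (\ref{density}) and $2\alpha>1$. There is $E_0<\infty$
such that, for large $N$, with probability at least $1-\varepsilon$,
there are configurations $\sigma^{(1)},\ldots,\sigma^{(n)}$, the first
of which is a ground state, with
$$
H_N(\sigma^{(l)})\le\min H_N+E_0\ ,\qquad
\bigg|\frac1{|\CC|}\sum_{i\in\CC}\prod_{l\in A}\sigma_i^{(l)}\bigg|
\le\varepsilon
$$
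for all $l$ and all $A\subset\{1,\ldots,n\}$ with $|A|\ge2$.
\end{enumerate}
The constants $c$ and $E_0$ depend on $n$ and $\varepsilon$, but not on
$N$.
\end{theorem}
The restriction to $\CC$ shows that these excitations are not obtained
by reversing small components.

\textbf{Proof}. Apply $n-1$ independent connectivity shifts of size $t$
to the same sample, obtaining Gibbs measures
$\tilde\omega_2,\ldots,\tilde\omega_n$. Let $W$ be the total weight of
all the added bonds. It satisfies $\E W\le nt\,\E|J|$. Draw
$\sigma^{(1)}$ from $\omega$ and $\sigma^{(l)}$ from $\tilde\omega_l$,
independently. Every $A$ with $|A|\ge2$ contains some $l\ge2$, and the
product of the other replicas in $A$ is admissible for the $l$-th shift.

For the first part, let $\mathcal O$ be the set of $n$-tuples in the
statement. By Theorem \ref{main} with $a=1$ and Markov's inequality, we
can fix $t$ so that, for large $N$, with probability at least
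$1-\varepsilon/2$,
$$
\omega\otimes\tilde\omega_2\otimes\cdots\otimes\tilde\omega_n(\mathcal O)
\ge\frac12\ .
$$
This product measure has density at most $e^{2\beta W}$ with respect to
$\Omega$. With probability at least $1-\varepsilon/2$ we have
$W\le W_0=2nt\,\E|J|/\varepsilon$. We take $c=e^{-2\beta W_0}/2$.

For the second part, the product of the other replicas remains
admissible after multiplication by the indicator of $\CC$. By Theorem
\ref{zero} and $|\CC|/N\to\rho>0$, we can fix $t$ so that all the
required overlap bounds hold with probability at least $1-\varepsilon/2$
for large $N$. Each $\sigma^{(l)}$ minimizes a Hamiltonian which differs
from $H_N$ by at most $W$. Thus $H_N(\sigma^{(l)})\le\min H_N+2W$, and we
take $E_0=2W_0$. $\Box$

\subsection{Revisiting the distribution of the overlap}

Let $0<\beta<\infty$. By Theorem \ref{valleys}, the origin belongs to
the support of every limit of the joint law of finitely many
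multi-overlaps of two or more replicas. In particular $|q_{12}|$ cannot
converge in probability to a positive constant, along any subsequence.

The statement holds sample by sample as well. On the event of the first
part with $n=2$, if $\Omega(q_{12}^2)\ge2\varepsilon^2$ then the Gibbs
variance of $q_{12}^2$ is at least $c\varepsilon^4$. A vanishing field is
used in \cite{bds} to make the mean overlap positive in the spin glass
phase. We see that the unperturbed measure on which this field acts does
not consist of just two opposite pure states.


\section{Conclusion and outlook}

In the zero field Viana-Bray model, a perturbation of large but fixed
size preserves the limiting distribution of the multi-overlaps, and
yields states nearly orthogonal to the original ones. We proved this at
positive temperature under (\ref{hyp}), and at zero temperature under
(\ref{hyp}) and (\ref{density}).

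We do not expect the logarithmic rate to be sharp. It comes from Lemma
\ref{sparse}, which considers the worst subgraph of a given size rather
than one typical for the Fourier weights. Ground states with $J=\pm1$
are not covered, because neither long paths nor small couplings provide
weak probes there. Random regular graphs with $J=\pm1$ have no long
induced chains of sites of degree two, and would need a different probe.
An external field breaks the symmetry behind Lemma \ref{gauge}. In that
case it is natural to ask whether finitely many bonds already bring the
mixed overlap down to the smallest value of the unperturbed one.


\appendix

\section{The sparsity estimate}\label{counting}

We prove Lemma \ref{sparse}. Put $A=\max(1,2\alpha)$ and
$\kappa=\ln(eA)+\ln(2e^2A)$. The number of bonds inside a given set of
$v$ sites is Poisson, with mean at most $Av^2/M$. Let $m$ be the least
integer larger than $(1+\delta)v$. That number is at least $m$ with
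probability at most
$$
\frac{(Av^2/M)^m}{m!}\le\Big(\frac{eAv}M\Big)^m\ .
$$
There are at most $(eM/v)^v$ such sets. For
$1\le v\le e^{-\kappa/\delta}M$ we have $eAv/M\le(2e^2A)^{-1/\delta}$, so
the probability that one of them violates the claim is at most
$$
(e^2A)^v\Big(\frac{eAv}M\Big)^{m-v}\le
\Big[e^2A\Big(\frac{eAv}M\Big)^\delta\Big]^v\le2^{-v}\ .
$$
For each fixed $v$ the middle expression tends to zero as $M\to\infty$.
By dominated convergence, so does the sum over $v$. $\Box$


\section{Formulas for the probe expansions}\label{formulas}

\emph{Positive temperature.} Summing over the interior spins of a path
with end spins $\tau,\tau'$ gives a multiple of $1+z\tau\tau'$, where
$z=\prod_e\tanh(\beta J_e)$. The multiple does not depend on the signs.
For the five paths of the probe we have $z_i=\zeta_i\eta_i$, where
$\zeta_i$ is the product of the signs along the path. Averaging over the
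two centers leaves the factor
$$
(1+z_1z_2\sigma_{x_1}\sigma_{x_2})(1+z_3z_4\sigma_{x_3}\sigma_{x_4})
+z_0(z_1\sigma_{x_1}+z_2\sigma_{x_2})(z_3\sigma_{x_3}+z_4\sigma_{x_4})\ .
$$
Up to a term which does not depend on the signs, $\beta(F^+-F)$ is
therefore $R(z)=\ln(1+X+z_0Y)$, with
\begin{eqnarray*}
X&=&z_1z_2c_{12}+z_3z_4c_{34}
+z_1z_2z_3z_4\,\omega(\sigma_{x_1}\sigma_{x_2}\sigma_{x_3}\sigma_{x_4})\ ,\\
Y&=&z_1z_3c_{13}+z_1z_4c_{14}+z_2z_3c_{23}+z_2z_4c_{24}\ .
\end{eqnarray*}
So $\beta\Lambda=G(\eta)$, where
$$
G(\eta)=\frac1{32}\sum_{\zeta\in\{-1,1\}^5}
\zeta_1\zeta_2\zeta_3\zeta_4\,R(\zeta_0\eta_0,\ldots,\zeta_4\eta_4)\ .
$$
If all $|z_i|\le1/4$, then $|X+z_0Y|\le1/8+1/256+1/16<1/4$. Hence $R$
and $G$ are analytic and bounded by one on this polydisc.

The series of $G$ consists of the terms of $R$ which are even in $z_0$
and odd in each other variable. For odd $a$ it includes the monomial in
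(\ref{taylor}). The coefficient of $z_0^{2a}$ in $R$ is
$$
-\frac1{2a}\,\frac{Y^{2a}}{(1+X)^{2a}}\ .
$$
As $Y^{2a}$ is homogeneous of degree $4a$, the denominator does not
contribute to the coefficient of $(z_1z_2z_3z_4)^a$. In $Y^{2a}$ this
monomial arises by choosing $c_{13}$ and $c_{24}$ each $r$ times, and
$c_{14}$ and $c_{23}$ each $a-r$ times. The number of such choices is
$$
\frac{(2a)!}{r!^2(a-r)!^2}=\binom{2a}a\binom ar^2\ ,
$$
which proves (\ref{taylor}).

\emph{Zero temperature.} Let $u=s_1w_1\sigma_{x_1}+s_2w_2\sigma_{x_2}$
and $u'=s_3w_3\sigma_{x_3}+s_4w_4\sigma_{x_4}$. Then
$$
\max_{\tau,\tau'=\pm1}\big(\tau u+s_0w_0\tau\tau'+\tau'u'\big)
=\max\big(w_0+|u+s_0u'|,\ -w_0+|u-s_0u'|\big)\ .
$$
Since $|u|\le17h/8<w_0$, the first entry is the larger, and this gives
(\ref{phi}). Absorbing $s_0$ and the spins into $s_1,\ldots,s_4$, we
obtain the identity in (\ref{gamma}), with
$$
\gamma(w_1,\ldots,w_4)=\frac1{16}\sum_{s\in\{-1,1\}^4}
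s_1s_2s_3s_4\,|s_1w_1+s_2w_2+s_3w_3+s_4w_4|\ .
$$
At equal weights $\gamma(h,h,h,h)=h(2\cdot4-8\cdot2)/16=-h/2$. The
function $\gamma$ is $1$-Lipschitz in each weight, so on $[h,17h/16]^4$
it is at most $-h/2+4h/16=-h/4$.


\end{document}
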